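\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ds}{\perp\!\!\!\perp_d}
\newcommand{\An}{\bm{An}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
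\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}

\title{Verifying Missingness at Random by Test-Wise Deletion\\ in Faithful Models with Childless Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most analyses of incomplete data assume that values are missing at random (MAR), although the data alone can never confirm this. We show that the data can confirm it under two assumptions already used in causal discovery. First, the missingness indicators, one per incomplete variable, have no children in an unknown causal DAG. Second, the conditional independence tests available after test-wise deletion are faithful to that DAG. Latent variables and selection bias are unrestricted. We give a sound and complete algorithm that declares the DAG MAR, not MAR, or undecided. Completeness holds against every method that makes only these assumptions. In the undecided case, the very same observed distribution arises from a MAR model and from models in which the missing values of some variable follow any prescribed law. When MAR holds, it can be verified exactly when each incomplete variable has a witness consisting of at most three tests. Beyond MAR, we give sufficient tests for the no self-censoring condition, which identifies the complete-data law under positivity. We also characterize when the test results verify MAR if each value can go missing through several separate, unrecorded failures.
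\end{abstract}

\section{The Problem}

Imputation, ignorable likelihood and inverse probability weighting usually rest on the assumption that values are missing at random (MAR) \cite{Rubin76}. Without further assumptions, no dataset can verify MAR. Any values can be written into the empty cells without changing what was observed \cite{Manski89}, and every model with values missing not at random (MNAR) has a counterpart with equal fit that is MAR in Rubin's sense \cite{Molenberghs08}. Investigators therefore defend MAR by argument.

Causal discovery pays a price for avoiding that argument. Strobl, Visweswaran and Spirtes \cite{Strobl18} proved that FCI remains sound with test-wise deletion, once independences are confirmed on the complete cases. They assume faithfulness, and that missingness mechanisms affect neither the data nor each other. Their output, however, describes the population of complete cases, including any spurious edges created by deletion. We ask whether assumptions of this kind are already strong enough to \emph{decide} MAR, and hence to tell the investigator when the distribution without missing values can be recovered.

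Earlier work approaches this question in three ways. The first assumes a missingness graph or an exclusion restriction and derives what is identified \cite{Mohan13,Nabi20,DHault10}. The second derives testable implications of an assumed model \cite{Potthoff06,Mohan14,Bojinov20,Nabi23}. In particular, Mohan and Pearl \cite{Mohan14} give sufficient conditions for detecting dependence between a variable and its own indicator, and Breunig \cite{Breunig19} tests MAR given an instrument that is assumed valid. Without such an assumption, passing these tests leaves open that a variable drives its own missingness. The third approach learns the missingness graph under faithfulness. Tu et al.\ \cite{Tu19} exclude self-masking by assumption. Dai et al.\ \cite{Dai24} and Qiao et al.\ \cite{Qiao24} admit some forms of it, but all three exclude latent confounders. To our knowledge, none of these approaches characterizes when the data establish MAR.

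We give such a characterization. Its form follows Entner, Hoyer and Spirtes \cite{Entner13}, who found sound and complete rules for certifying an adjustment set from complete data. Our rules also build on two known observations. An independence that survives conditioning on an indicator excludes a collider there; Chen, Malinsky and Bhattacharya \cite{Chen23} use this with a randomized incentive. A variable needed to separate two others is an ancestor of a measured or selection variable \cite{Claassen11}. Our main contribution is to show that such observations settle MAR whenever the observed distribution settles it, with no designated instrument and no known causal order.

We fix notation in Section \ref{sec_prelim} and state the two assumptions in Section \ref{sec_ass}. Section \ref{sec_theory} develops the rules and constructs indistinguishable models for the cases where they fail. The algorithm and the main result, Theorem \ref{thm_main}, follow in Section \ref{sec_alg}. We then treat MNAR data in Section \ref{sec_mnar} and mechanisms with several indicators in Section \ref{sec_comp}. Section \ref{sec_ex} gives examples, and Section \ref{sec_conc} discusses limitations.

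\section{Preliminaries}\label{sec_prelim}

\subsection{Graphs}

Let $\G$ be a DAG with a distinguished set $\bS$ of binary selection variables. Every d-separation statement below also conditions on $\bS$, which we omit from the notation $\ds$. The set $\An(\bT)$ of ancestors of $\bT$ includes $\bT$. We write $\bT+Z$ and $\bT-Z$ for adding and removing one vertex. We freely use the fact that d-separation satisfies decomposition, weak union, contraction, intersection and composition \cite{Pearl88}.

Let $\bT$ be a set of vertices disjoint from $\bS$. For distinct $A,A'\in\bT$, write
\[
A\sim_{\bT}A' \quad\text{if $A$ and $A'$ are d-connected given } (\bT\setminus\{A,A'\})\cup\bS .
\]
The set $\bN_{\bT}(A)=\{A'\in\bT-A: A\sim_{\bT}A'\}$ is the Markov blanket of $A$ within $\bT$.

Let $\HH_{\bT}$ be the undirected graph obtained by restricting $\G$ to $\An(\bT\cup\bS)$, joining any two vertices with a common child, dropping directions, and finally deleting $\bS$. A \emph{$\bT$-link} is a path in $\HH_{\bT}$ with no interior vertex in $\bT$. By the moralization criterion \cite{Lauritzen90}, $A\sim_{\bT}A'$ holds if and only if a $\bT$-link joins $A$ and $A'$. We call $Z\in\bT$ \emph{barren in $\bT$} if $Z\notin\An((\bT-Z)\cup\bS)$.

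\subsection{Missingness and Test-Wise Deletion}

The vertices of $\G$ are partitioned into $p$ observables $\bO$, latent variables $\bL$, selection variables $\bS$ and binary missingness indicators $\bR=\{R_1,\dots,R_q\}$. The observables consist of fully observed variables $\bF$ and incomplete variables $\bY=\{Y_1,\dots,Y_q\}$. Put $\bV=\bO\cup\bR$.

A \emph{model} is a pair $(\G,\PP)$ in which $\PP$ is generated by one Markov kernel per vertex given its parents. State spaces are standard Borel, and $\PP(\bR=1,\bS=1)>0$. A sample enters the dataset when $\bS=1$. We then record $\bF$, $\bR$ and those $Y_i$ with $R_i=1$. The law of this record is the \emph{observed distribution}.

\begin{definition}
A model, or its DAG, is \emph{MAR} if $\bY\ds\bR\mid\bF$, and \emph{MNAR} otherwise. The variable $Y_i$ is \emph{ignorable} if $Y_i\ds R_i\mid\bF$.
\end{definition}

This is the graphical definition of \cite{Mohan13}. It implies Rubin's condition, which is weaker in general. If MAR holds and $\PP(\bR=1\mid\bF,\bS=1)>0$ almost surely, then
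\begin{equation}\label{eq_mar}
\PP(\bO\mid\bS=1)=\PP(\bF\mid\bS=1)\,\PP(\bY\mid\bF,\bR=1,\bS=1).
\end{equation}

A \emph{context} is a set $\bT\subseteq\bV$ that contains $R_i$ whenever it contains $Y_i$. The \emph{free} members of $\bT$ are its observables and those $R_i\in\bT$ with $Y_i\notin\bT$. A \emph{test} $(A,A',\bT)$ consists of a context and two of its free members. To run it, we keep the samples in which all indicators in $\bT\setminus\{A,A'\}$ equal one. We then ask whether $A$ and $A'$ are independent given the remaining observables in $\bT$. These conditional independence (CI) tests include the test-wise and list-wise tests of \cite{Strobl18}. As in \cite{Tu19}, they also allow an indicator to be one of the two tested variables. No test compares $Y_i$ with $R_i$.

\section{Assumptions on the Missingness Mechanisms}\label{sec_ass}

\begin{assumption}\label{a1}
No missingness indicator has a child in $\G$.
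\end{assumption}

\begin{assumption}\label{a2}
If a test $(A,A',\bT)$ finds independence in the observed distribution, then $A\not\sim_{\bT}A'$.
\end{assumption}

Assumption \ref{a1} is the assumption of \cite{Strobl18} in the case of one indicator per variable. It is plausible when every measurement is attempted whatever happened to the others. It does not restrict the \emph{causes} of missingness. An indicator may have its own variable, other incomplete variables and latent variables as parents.

Assumption \ref{a2} asks for faithfulness only in the tests just defined. Its converse is the Markov property, so a CI oracle for the observed distribution reveals whether $A\sim_{\bT}A'$ for every test. With finite state spaces, the assumption holds for almost all parameters (Appendix \ref{app_generic}). It can fail for a structural reason when a value has several independent ways to go missing, and we return to that case in Section \ref{sec_comp}.

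Both assumptions are in force through Section \ref{sec_mnar}. We call a model \emph{compatible} if it satisfies them and has the same observed distribution as the true model. Its DAG, latent variables and selection variables may differ from the true ones. Under the two assumptions, the most that any method can learn is what all compatible models share.

\section{Graph Theory}\label{sec_theory}

We first record how the relation $\sim$ changes when one vertex is removed. The lemma holds in any DAG.

\begin{lemma}\label{lem_links}
Let $\bT$ be disjoint from $\bS$, and let $A,A',Z$ denote distinct members of $\bT$.
\begin{enumerate}
\item[(a)] If $Z$ is barren in $\bT$ and $A\sim_{\bT}Z\sim_{\bT}A'$, then $A\sim_{\bT}A'$.
\item[(b)] If $Z$ is not barren in $\bT$, then $A\sim_{\bT-Z}A'$ holds if and only if $A\sim_{\bT}A'$ or $A\sim_{\bT}Z\sim_{\bT}A'$.
\item[(c)] If $A\not\sim_{\bT}Z$, then $\bN_{\bT-Z}(A)=\bN_{\bT}(A)$.
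\item[(d)] If no member of $\bB\subseteq\bT$ is barren in $\bT$, then $\bB\subseteq\An((\bT\setminus\bB)\cup\bS)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vertex $Z$ has no child in $\An(\bT\cup\bS)$. Its neighbors in $\HH_{\bT}$ are therefore parents of $Z$, and these are pairwise adjacent. Join the two links and bypass $Z$.

(b) Here $\HH_{\bT-Z}=\HH_{\bT}$. A $(\bT-Z)$-link either avoids $Z$ or splits at $Z$ into two $\bT$-links. Conversely, two such links can be joined.

(c) We have $\HH_{\bT-Z}\subseteq\HH_{\bT}$. A $(\bT-Z)$-link from $A$ cannot visit $Z$, so it is a $\bT$-link. Now suppose that a $\bT$-link from $A$ does not lie in $\HH_{\bT-Z}$. Put $\bU=\An(Z)\setminus\An((\bT-Z)\cup\bS)$. The link then contains a vertex of $\bU$, or an edge between two parents of such a vertex. Every vertex of $\bU$ has a directed path to $Z$ inside $\bU$, and $\bU$ meets $\bT\cup\bS$ only in $Z$. We can thus follow the link from $A$, step into $\bU$ and continue to $Z$. This contradicts $A\not\sim_{\bT}Z$.

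(d) Each member of $\bB$ is an ancestor of a different member of $\bT\cup\bS$. By acyclicity, repeating this step eventually leaves $\bB$.
\end{proof}

An indicator is barren in every set that contains it. Conditioning on an indicator also cannot block a path, which is the observation behind Lemma 1 of \cite{Strobl18}.

\subsection{Witnesses}

From here on, $Y$ denotes an incomplete variable and $R$ its indicator.

\begin{definition}
Let $\bT$ be a context containing $Y$, and let $A,A'$ be distinct free members of $\bT$ other than $Y$.
\begin{enumerate}
\item $A$ is an \emph{instrument} for $Y$ in $\bT$ if $A\not\sim_{\bT}Y$ and $A\sim_{\bT-Y}R$.
\item $\{A,A'\}$ is a \emph{separated pair} for $Y$ in $\bT$ if $A\sim_{\bT}Y\sim_{\bT}A'$ and $A\not\sim_{\bT}A'$.
\end{enumerate}
A \emph{witness} is an instrument or a separated pair.
\end{definition}

Every relation in this definition is the result of a test, because $R$ is free in $\bT-Y$. A witness determines the one relation that we cannot test.

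\begin{lemma}\label{lem_witness}
\begin{enumerate}
\item[(a)] If $Y$ has an instrument in $\bT$, then $Y\not\sim_{\bT}R$.
\item[(b)] Let $\{A,A'\}$ be a separated pair for $Y$ in $\bT$. Then $Y$ is not barren in $\bT$, and $\{A,A'\}\not\subseteq\bN_{\bT}(R)$. Moreover, $Y\sim_{\bT}R$ if and only if $\{A,A'\}\subseteq\bN_{\bT-Y}(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For an instrument $A$, Lemma \ref{lem_links}(c) gives $A\sim_{\bT}R$. If $Y\sim_{\bT}R$, then Lemma \ref{lem_links}(a) with $Z=R$ would give $A\sim_{\bT}Y$.

(b) The first two claims follow from Lemma \ref{lem_links}(a) with $Z=Y$ and with $Z=R$. If $Y\sim_{\bT}R$, then Lemma \ref{lem_links}(b) places both $A$ and $A'$ in $\bN_{\bT-Y}(R)$. If $Y\not\sim_{\bT}R$, then $\bN_{\bT-Y}(R)=\bN_{\bT}(R)$ by Lemma \ref{lem_links}(c), and this set does not contain both.
\end{proof}

\subsection{From Witnesses to MAR}

A witness speaks only about its own context. We next find the contexts that matter for MAR. We say that \emph{the screen passes} if
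\[
Y_j\not\sim_{\bF+Y_j+R_j+R_i}R_i\qquad\text{for all } i\ne j .
\]
These tests are known implications of MAR \cite{Potthoff06,Mohan14,Bojinov20}. For $j\neq i$, we call $R_j$ a \emph{companion} of $R_i$ if $R_i\sim_{\bF+R_i+R_j}R_j$.

\begin{lemma}\label{lem_reduce}
The DAG is MAR if and only if the screen passes and every incomplete variable is ignorable. If the screen passes, the following also hold.
\begin{enumerate}
\item[(a)] If $R$ has a companion, then $Y$ has an instrument and is ignorable.
\item[(b)] Suppose that $R$ has no companion, and put $\bB=\bN_{\bF+R}(R)$. For every context $\bT\supseteq\bB+Y$, we have $\bN_{\bT-Y}(R)=\bB$, and $Y$ is ignorable if and only if $Y\not\sim_{\bT}R$.
\end{enumerate}
\end{lemma}

\begin{proof}
MAR implies the screen and ignorability by decomposition and weak union. Conversely, the screen gives $Y_j\ds R_i\mid\bF$ for $i\neq j$, because $R_j$ blocks no path. Ignorability supplies the cases $i=j$, and composition gives MAR.

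(a) A companion $R_j$ is an instrument in $\bF+Y+R+R_j$. Lemma \ref{lem_witness}(a) gives $Y\ds R\mid\bF+R_j$, and we may again drop $R_j$.

(b) Intersection gives $R\ds\bF\setminus\bB\mid\bB$. Given $\bF$, the vertex $R$ is d-separated from all other indicators and from all incomplete variables other than $Y$. Composition and contraction therefore yield
\begin{equation}\label{eq_blanket}
R\ds\bV\setminus(\bB+Y+R)\mid\bB .
\end{equation}
By weak union, the blanket of $R$ within any set between $\bB+R$ and $\bV-Y$ is contained in $\bB$. By Lemma \ref{lem_links}(c), we can remove the vertices outside $\bB+R$ one at a time without changing it. Hence $\bN_{\bT-Y}(R)=\bN_{\bB+R}(R)=\bN_{\bF+R}(R)=\bB$.

Next let $\bB\subseteq\bC\subseteq\bV-Y-R$. By \eqref{eq_blanket}, we have $R\ds\bC\setminus\bB\mid\bB$. Thus $Y\ds R\mid\bC$ implies $Y\ds R\mid\bB$ by contraction, and the converse follows by composition and weak union. Apply this equivalence to $\bC=\bF$ and to $\bC=\bT-Y-R$.
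\end{proof}

One more pattern can refute MAR. We say that $Z\in\bF$ is an \emph{activator} for $Y$ if some test $(A,A',\bT)$ with $Y\in\bT$ and $Z\notin\bT$ has
\[
A\not\sim_{\bT}A'\qquad\text{and}\qquad A\sim_{\bT+Z}A' .
\]
Here $A$ or $A'$ may equal $Y$.

\begin{lemma}\label{lem_act}
In the setting of Lemma \ref{lem_reduce}(b), suppose that $Y$ has no instrument in $\bT_0=\bB+Y+R$ and that $\bB$ contains an activator for $Y$. Then $Y$ is not ignorable.
\end{lemma}

\begin{proof}
Suppose that $Y\not\sim_{\bT_0}R$. Then $\bN_{\bT_0}(R)=\bB$ by Lemma \ref{lem_links}(c). Since there is no instrument, $\bB\subseteq\bN_{\bT_0}(Y)$ as well. By Lemma \ref{lem_links}(a), no member of $\bB$ is barren in $\bT_0$. Lemma \ref{lem_links}(d) then gives $\bB\subseteq\An(\bS+Y+R)$. Consequently no member of $\bB$ is barren in a context containing $Y$, and none is an activator by Lemma \ref{lem_links}(b).
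\end{proof}

\subsection{Indistinguishable Models}

We now show that nothing can be decided when these rules fail.

\begin{definition}
Let $\bB\subseteq\bF$. We say that $Y$ is \emph{silent over $\bB$} if $\bB$ contains no activator for $Y$ and, in every context $\bT\supseteq\bB+Y$, we have $\bB\subseteq\bN_{\bT-Y}(R)$ and $Y$ has no witness.
\end{definition}

In particular, $Y$ is silent over $\emptyset$ exactly when it has no witness at all. Our plan is to hide a silent variable and replace it with a new childless one. Put
\[
\bD=\An((\bV-Y)\cup\bS),\qquad \bU=\An(Y)\setminus\bD .
\]
If $Y\in\bD$, then $\bU$ is empty, and we set $\bQ=\{Y\}$. Otherwise $\bQ$ consists of the vertices in $\bD\setminus\bS$ that have a child in $\bU$.

We define the DAG $\G_{\bW}$ as follows. Rename $Y$ and $R$ as latent variables $Y^\circ$ and $R^\circ$, both in $\G$ and in the sets just defined. Add a new indicator $R$ whose only parent is $R^\circ$. Finally, add a new observable $Y$ with parent set $\bW$.

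\begin{lemma}\label{lem_replace}
Let $Y$ be silent over $\bB$, and let $\bB\subseteq\bW\subseteq\bB\cup\bQ\cup\{Y^\circ,R^\circ\}$. Then every model with DAG $\G_{\bW}$ and the true observed distribution is compatible.
\end{lemma}

\begin{proof}
Assumption \ref{a1} holds because $\bW$ contains no indicator of $\G_{\bW}$. Let primes refer to $\G_{\bW}$. The true model satisfies Assumption \ref{a2}, so it suffices to show that $A\sim'_{\bT}A'$ implies $A\sim_{\bT}A'$ for every test. We identify $Y^\circ$ and $R^\circ$ with the original vertices of $\G$.

\emph{Case 1: $Y\notin\bT$.} If $R\notin\bT$, then $\HH'_{\bT}=\HH_{\bT}$. Otherwise $\HH'_{\bT}$ is $\HH_{\bT}$ with a pendant edge from $R^\circ$ to $R$. A link ending at $R$ then shortens to a link of $\G$. Any other link through $R^\circ$ gives $A\sim_{\bT}R\sim_{\bT}A'$, and Lemma \ref{lem_links}(a) applies. The remaining links are links of $\G$.

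\emph{Case 2: $\bT\supseteq\bB+Y$.} Let $\bC$ consist of $Y$ and the free members of $\bT$ in $\bN_{\bT}(Y)$. Since there is no separated pair, any two members of $\bC$ are related by $\sim_{\bT}$. Since there is no instrument, $\bC$ contains the free members of $\bT$ in $\bN_{\bT-Y}(R)$, and in particular $\bB$. By Lemma \ref{lem_links}(c), it also contains those in $\bN_{\bT}(R)$.

All members of $\bW$ are ancestors of $\bT$ in $\G$. Hence every edge of $\HH'_{\bT}$ either belongs to $\HH_{\bT}$, joins $R^\circ$ to $R$, or has both ends in $\bW+Y$. Call the edges of the last kind \emph{new}. Take a link from $A$ to $A'$ in $\G_{\bW}$. It avoids $R$, which lies in $\bT$ and is not free. If it also avoids $Y^\circ$, $R^\circ$ and the new edges, then it is a link of $\G$.

Otherwise we claim that $A\in\bC$. We may assume $A\neq Y$. Follow the link from $A$ to the first vertex $Z$ that is $Y^\circ$, $R^\circ$ or the start of a new edge. Then $Z$ is $A$ or an interior vertex, and the segment traversed lies in $\HH_{\bT}$.
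\begin{itemize}
\item If $Z\in\{Y^\circ,R^\circ\}$, then $A\in\bN_{\bT}(Y)\cup\bN_{\bT}(R)$.
\item If $Z\in\bB$, then $Z\in\bT$, so $A=Z\in\bB$.
\item If $Z\in\bQ-Y^\circ$, we extend the segment through $\bU$ to $Y^\circ$ and obtain $A\sim_{\bT}Y$.
\end{itemize}
This proves the claim. By symmetry $A'\in\bC$, and so $A\sim_{\bT}A'$.

\emph{Case 3: $Y\in\bT$ and $\bB\not\subseteq\bT$.} We use induction on $|\bB\setminus\bT|$, with Case 2 as the base. Choose $Z\in\bB\setminus\bT$. Then $\bT+Z$ is a context in which $Z$ is free. In $\G_{\bW}$, the vertex $Z$ is a parent of $Y$ and is therefore not barren in $\bT+Z$. Lemma \ref{lem_links}(b) and the induction hypothesis give
\[
A\sim_{\bT+Z}A'\qquad\text{or}\qquad A\sim_{\bT+Z}Z\sim_{\bT+Z}A' .
\]
By Lemma \ref{lem_links}(a,b) in $\G$, the second alternative implies the first or $A\sim_{\bT}A'$. The first implies $A\sim_{\bT}A'$ because $Z$ is not an activator.
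\end{proof}

One choice of $\bW$ makes the missing values arbitrary.

\begin{proposition}\label{prop_mnar}
Let $Y$ be silent over $\bB$, and let $\nu$ be any probability measure on the state space of $Y$. There is a compatible model in which $Y$ is childless, $Y$ and $R$ share a latent parent, and $Y$ has law $\nu$ given $R=0$ and $\bS=1$.
\end{proposition}

\begin{proof}
Take $\bW=\bB+Y^\circ+R^\circ$, keep the original kernels, and set $R=R^\circ$. Set $Y=Y^\circ$ when $R^\circ=1$, and draw $Y$ independently from $\nu$ otherwise. No recorded value changes, so Lemma \ref{lem_replace} applies.
\end{proof}

Another choice cuts $Y$ off from the hidden causes of its missingness, while preserving its other hidden connections.

\begin{proposition}\label{prop_mar}
In the setting of Lemma \ref{lem_reduce}(b), let $Y$ be silent over $\bB$. There is a compatible model in which $Y$ is ignorable and the ignorability of every other incomplete variable is unchanged.
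\end{proposition}

\begin{proof}
Let $\bK$ be the set of vertices outside $\bV-Y$ that are joined to $R$ by a $(\bV-Y)$-link. Since $\bN_{\bV-Y}(R)=\bB$, every neighbor of $\bK+R$ in $\HH_{\bV-Y}$ lies in $(\bK+R)\cup\bB$. Take
\[
\bW=\bB\cup(\bQ\setminus\bK).
\]
Keep the original kernels and set $R=R^\circ$. Draw the new $Y$ from the conditional law of $Y^\circ$ given $\bW$, $R^\circ=1$ and $\bS=1$.

We first check the observed distribution. The law of $(\bV-Y,\bS)$ is unchanged, so only the samples with $R=1$ need attention. In $\G$, the graph $\HH_{\bV}$ arises from $\HH_{\bV-Y}$ by adding $\bU$ and edges with both ends in $\bU\cup\bQ$. Hence $\bW+R^\circ$ separates $\bK\cup\bU$ from all remaining vertices of $\HH_{\bV}$. The set $\bK\cup\bU$ is disjoint from $\bV-Y$, and $Y^\circ$ lies either in $\bK\cup\bU$ or in $\bW$. In both cases, $Y^\circ$ is independent of $\bV-Y$ given $\bW$, $R^\circ=1$ and $\bS=1$. The new $Y$ has the same conditional law and satisfies the same independence. The observed distribution is thus unchanged, and the model is compatible by Lemma \ref{lem_replace}.

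Since $\bW\subseteq\bD$, the graph $\HH'_{\bV}$ consists of $\HH_{\bV-Y}$, the edge from $R^\circ$ to $R$, and a clique on $\bW+Y$. This clique is disjoint from $\bK+R^\circ$. A link starting at $R$ therefore stays in $\bK+R^\circ$ until it ends in $\bB$, so $Y\not\sim'_{\bV}R$. The new model has the same test results, and Lemma \ref{lem_reduce}(b) shows that $Y$ is ignorable in it. Finally, $\HH_{\bF+Y_j+R_j}$ is unchanged for each $Y_j\neq Y$.
\end{proof}

\section{An Algorithm for Verifying MAR}\label{sec_alg}

Algorithm \ref{alg} runs the screen and skips every variable whose indicator has a companion. For each remaining variable, it looks first for a witness and then for an activator. The set $\bE$ collects the variables for which both searches fail.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{a CI oracle for the observed distribution}
\KwResult{\textsc{mar}, \textsc{mnar} or \textsc{undecided}}
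\lIf{the screen fails}{\Return \textsc{mnar}}
$\bE\leftarrow\emptyset$\;
\ForEach{$i$ such that $R_i$ has no companion}{
  $\bB\leftarrow\bN_{\bF+R_i}(R_i)$\;
  \uIf{$Y_i$ has a witness in some context $\bT\supseteq\bB+Y_i$}{
    \lIf{the witness found is a separated pair inside $\bB$}{\Return \textsc{mnar}}
  }
  \uElseIf{$\bB$ contains an activator for $Y_i$}{\Return \textsc{mnar}\;}
  \Else{add $Y_i$ to $\bE$\;}
}
\Return \textsc{mar} if $\bE=\emptyset$, and \textsc{undecided} otherwise\;
\caption{MAR verification}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm_main}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg} is sound and complete:
\begin{enumerate}
\item[(a)] It returns \textsc{mar} if and only if every compatible model is MAR.
\item[(b)] It returns \textsc{mnar} if and only if no compatible model is MAR.
\item[(c)] If it returns \textsc{undecided}, then some compatible model is MAR. In addition, for each $Y\in\bE$ and each law $\nu$, the missing values of $Y$ follow $\nu$ in some compatible MNAR model.
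\end{enumerate}
\end{theorem}

\begin{proof}
The run of the algorithm depends only on the observed distribution, so the results of Section \ref{sec_theory} apply to it in every compatible model.

A failed screen excludes MAR by Lemma \ref{lem_reduce}. Suppose that the screen passes. Variables whose indicators have companions are then ignorable. For any other variable, Lemmas \ref{lem_witness} and \ref{lem_reduce}(b) interpret a witness in a context containing $\bB+Y$. A separated pair inside $\bB$ refutes ignorability, and every other witness proves it. Without such a witness, an activator in $\bB$ refutes ignorability by Lemma \ref{lem_act}. The answers \textsc{mar} and \textsc{mnar} are therefore correct in every compatible model.

Suppose that the answer is \textsc{undecided}. Each $Y\in\bE$ is silent over its set $\bB$ by Lemma \ref{lem_reduce}(b), so Proposition \ref{prop_mnar} supplies the MNAR models. To obtain a MAR model, apply Proposition \ref{prop_mar} to the members of $\bE$ one after another. Each step produces a compatible model, and the hypotheses of the next step concern only test results, so they remain valid. At the end all incomplete variables are ignorable, and the model is MAR by Lemma \ref{lem_reduce}. This proves (c).

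The three answers thus imply three mutually exclusive situations. Since one answer is always returned, the converses in (a) and (b) follow.
\end{proof}

Part (c) preserves the whole observed distribution. Under the two assumptions, rank conditions, inequalities and likelihoods therefore cannot decide any case that the CI tests leave open.

\begin{corollary}\label{cor}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(a)] If the true model is MAR, then all compatible models are MAR if and only if every incomplete variable has a witness in some context.
\item[(b)] If every indicator has a companion, then the true model is MAR if and only if the screen passes.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $Y$ has no witness, apply Proposition \ref{prop_mnar} with $\bB=\emptyset$. Conversely, suppose that some compatible model is MNAR. The algorithm then returns \textsc{undecided}. For $Y\in\bE$, the model of Proposition \ref{prop_mnar} has $Y$ barren and $Y\sim_{\bT}R$ in every context $\bT$ containing $Y$. By Lemma \ref{lem_witness}, $Y$ has no witness in that model, and hence none in the true one.

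(b) This follows from Lemma \ref{lem_reduce}.
\end{proof}

Part (b) covers datasets in which missing values cluster across variables, even after conditioning on $\bF$. MAR is then decided by $O(q^2)$ tests, each of which deletes samples for at most one variable. In the worst case, exponentially many tests are unavoidable (Appendix \ref{app_lower}). Their number is always finite, so pointwise consistent CI tests make the algorithm pointwise consistent.

After the answer \textsc{mar}, equation \eqref{eq_mar} recovers $\PP(\bO\mid\bS=1)$ under the positivity condition stated there. If this law is faithful to $\G$ given $\bS$, then FCI \cite{Zhang08} applied to it returns the graph that it would have returned with no values missing.

\section{Values Missing Not at Random}\label{sec_mnar}

Witnesses remain informative when the screen fails. We call $A$ a \emph{shadow variable} for $Y$ in a context $\bT$ if $A\sim_{\bT}Y$ and $A\not\sim_{\bT}R$. This is the exclusion restriction used, together with a completeness condition, to correct for self-masking \cite{DHault10,Chen23}.

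\begin{theorem}\label{thm_dich}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $Y$ be any incomplete variable.
\begin{enumerate}
\item[(a)] Suppose that $Y$ has a witness in $\bT$. Then all compatible models agree on whether $Y\sim_{\bT}R$. If this relation holds, the witness is a separated pair, and in each compatible model at least one of its two members is a shadow variable.
\item[(b)] Suppose that $Y$ has no witness. Then the laws of $Y$ given $\bS=1$ in the compatible models are exactly
\[
\PP(Y\in\cdot\,,R=1\mid\bS=1)+\PP(R=0\mid\bS=1)\,\nu(\cdot),
\]
where $\nu$ ranges over all probability measures on the state space of $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{lem_witness}. In (b), every model with the true observed distribution gives a law of the displayed form. Proposition \ref{prop_mnar} with $\bB=\emptyset$ attains each of them.
\end{proof}

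The set in (b) is Manski's worst-case set \cite{Manski89}. The two assumptions thus either yield an exclusion restriction for $R$ or say nothing at all about the law of the missing values of $Y$.

We can also certify that MNAR data are recoverable. The \emph{no self-censoring} condition requires each $R_i$ to be independent of $Y_i$ given all other observables and indicators. Among laws with densities that satisfy it, and in which the probability of a complete case given $\bO$ is bounded away from zero, the observed distribution determines the joint law of $(\bO,\bR)$ \cite{Sadinle17,Malinsky22}. The condition is ordinarily assumed, since by itself it places no restriction on the data.

Let $\mathcal{D}_i$ be the subpopulation in which every observable other than $Y_i$ is recorded. It is a model with the single incomplete variable $Y_i$ and the selection set $\bS\cup(\bR-R_i)$. Its tests are tests of the original model, so it inherits both assumptions.

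\begin{theorem}\label{thm_nsc}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that, for each $i$,
\begin{enumerate}
\item[(i)] Algorithm \ref{alg} returns \textsc{mar} on $\mathcal{D}_i$, or
\item[(ii)] for some $j\neq i$, $R_j$ is an instrument for $Y_i$ in $\bV-Y_j$, and $R_i$ is an instrument for $Y_j$ in $\bV-Y_i$.
\end{enumerate}
Then every compatible model satisfies no self-censoring given $\bS=1$. The hypothesis holds whenever $\bN_{\bV}(R_i)\not\subseteq\bN_{\bV}(Y_i)+Y_i$ for all $i$, and $O(pq)$ tests then suffice to confirm it.
\end{theorem}

\begin{proof}
It suffices to show that $Y_i\not\sim_{\bV}R_i$. This relation is exactly MAR in $\mathcal{D}_i$, which settles case (i). In case (ii), put $\bC=\bV\setminus\{Y_i,Y_j,R_i,R_j\}$. We have $Y_i\ds R_j\mid\bC+R_i$ by the definition of an instrument, and $Y_i\ds R_i\mid\bC+R_j$ by Lemma \ref{lem_witness}(a). Intersection gives $Y_i\ds\{R_i,R_j\}\mid\bC$. The same holds for $Y_j$. Composition and weak union finish this case.

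Now assume the condition on the blankets. By Lemma \ref{lem_links}(a), $Y_i\sim_{\bV}R_i$ would force $\bN_{\bV}(R_i)\subseteq\bN_{\bV}(Y_i)+Y_i$. So $Y_i\not\sim_{\bV}R_i$ for all $i$. Choose $A\in\bN_{\bV}(R_i)\setminus\bN_{\bV}(Y_i)$.

If $A\in\bO$, then $A$ is an instrument for $Y_i$ in $\bV$ by Lemma \ref{lem_links}(c), and (i) follows. If $A=R_j$, then $R_i\not\sim_{\bV}Y_j$, since otherwise Lemma \ref{lem_links}(a) would give $R_j\sim_{\bV}Y_j$. Neither $Y_i$ nor $Y_j$ then belongs to the blanket of $R_i$ or of $R_j$. By Lemma \ref{lem_links}(c), removing them leaves both blankets unchanged, which gives (ii). Checking all candidates $A$ for all $i$ takes $O(pq)$ tests.
\end{proof}

It is therefore enough that each indicator's Markov blanket contains some other variable that lies outside the blanket of its own observable. The investigator need not know this in advance. We do not claim that conditions (i) and (ii) are necessary.

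\section{Mechanisms with Several Indicators}\label{sec_comp}

Strobl et al.\ \cite{Strobl18} also allow a measurement to require several separate successes. Suppose that one success depends on $A$ and another on $Y$, where $A$ and $Y$ are independent. Then $\PP(R=1\mid A,Y)$ is a product, and $A$ and $Y$ remain independent given $R=1$. So $A$ looks like an instrument even though $Y$ masks itself. We now determine what can be verified when such products are allowed.

Replace each vertex $R_i$ by an unknown nonempty set $\bM_i$ of binary childless vertices. These sets are disjoint, and only the product $R_i=\prod_{M\in\bM_i}M$ is recorded. Tests are defined as before. In every graphical statement, including MAR and Assumption \ref{a2}, we read $R_i$ as the set $\bM_i$. Write $\widehat{\bT}$ and $\widehat{A}$ for the results of this substitution, with $\widehat{A}=\{A\}$ for an observable. By the moralization criterion, $A\sim_{\bT}A'$ holds if and only if a $\widehat{\bT}$-link joins a member of $\widehat{A}$ to a member of $\widehat{A'}$.

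\begin{theorem}\label{thm_comp}
In this setting, let Assumption \ref{a2} hold, and put $\bN_i=\bN_{\bV}(Y_i)\cap\bO$. Every DAG of this form with the same test results is MAR if and only if the screen passes and, for each $i$,
\begin{enumerate}
\item[(i)] $Y_i$ has a separated pair in some context, and
\item[(ii)] some context $\bT\supseteq\bN_i+Y_i$ and some $A\in\bN_i$ satisfy $A\sim_{\bT}Y_i$ and $A\not\sim_{\bT-Y_i}R_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
We drop the index $i$. If (i) holds, Lemma \ref{lem_links}(a) shows that $Y$ has a directed path to $(\widehat{\bV}-Y)\cup\bS$. Let $Z$ be the first vertex of this set on the path. If the screen passes, $Z$ cannot belong to another variable's mechanism. Thus $Z\in\bN\cup\bM\cup\bS$.

\emph{Sufficiency.} As in Lemma \ref{lem_reduce}, it suffices to prove $Y\ds\bM\mid\bF$. Take $\bT$ and $A$ from (ii). The vertex $Z$ shows that $Y$ is not barren in $\widehat{\bT}$. By Lemma \ref{lem_links}(b), $Y\not\sim_{\widehat{\bT}}M$ for every $M\in\bM$.

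Recall that d-connection is equivalent to the existence of a walk whose colliders all lie in the conditioning set and whose non-colliders all lie outside it \cite{Koster02}. Suppose that such a walk joins $Y$ to some $M\in\bM$ given $\bF\cup\bS$, and take a shortest one. It does not revisit $Y$. It meets no other incomplete variable, since the remainder of the walk would violate the screen. Its interior contains no childless vertex of a mechanism. Each member of $\bF$ on the walk lies in $\bN$, as the segment up to its first occurrence shows. So all non-colliders are latent, and all colliders lie in $\bN\cup\bS$. This gives $Y\sim_{\widehat{\bT}}M$, a contradiction.

\emph{Necessity.} We may assume that $\G$ is MAR, so the screen passes. Suppose first that (i) fails. Rename $Y$ as a latent variable $Y^\circ$. Add a latent variable $L$, a new $Y$ with parents $Y^\circ$ and $L$, and a new member of $\bM$ with parent $L$. The resulting DAG is MNAR. Tests with $Y\notin\bT$ are unaffected, and so are tests with $Y$ as a tested variable. Any other test can gain a dependence only if $A\sim_{\bT}Y\sim_{\bT}A'$. But then $A\sim_{\bT}A'$ held already, since there is no separated pair. No dependence is lost.

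Suppose next that (i) holds and (ii) fails. MAR gives $\bN_{\widehat{\bV}}(Y)=\bN$. By Lemma \ref{lem_links}(c), $\bN_{\widehat{\bT}}(Y)=\bN$ for every context $\bT\supseteq\bN+Y$. Hence
\begin{equation}\label{eq_nogap}
A\sim_{\bT-Y}R\qquad\text{for all } A\in\bN \text{ and all contexts } \bT\supseteq\bN+Y .
\end{equation}
Taking $\bT=\bV$ and using MAR shows that $\bN\subseteq\bF$. So $\bT_0=\bN+Y+R$ is a context. By \eqref{eq_nogap} and Lemma \ref{lem_links}(c), each $A\in\bN$ has $\widehat{\bT}_0$-links both to $Y$ and to a member of $\bM$. Since $Y$ has no such link to $\bM$, Lemma \ref{lem_links}(a,d) gives $\bN\subseteq\An((\bM\cup\bS)+Y)$. The vertex $Z$ is not an ancestor of $Y$, so $Z\in\An(\bM\cup\bS)$. It follows that
\begin{equation}\label{eq_anc}
\bN+Y\subseteq\An(\bM\cup\bS).
\end{equation}

Now add to $\bM$ a vertex $M^*$ whose only parent is $Y$, which makes the DAG MNAR. Contexts without $R$ are unaffected. In a context with $R$, the graph $\HH_{\widehat{\bT}}$ gains only a pendant edge from $Y$ to $M^*$, by \eqref{eq_anc}. So only a test $(A,R,\bT)$ could change, through a link from $\widehat{A}$ to $M^*$ that passes $Y$. Let $A'$ be the last member of $\widehat{\bV}$ on this link before $Y$. Then $A'\in\bN$. By \eqref{eq_nogap}, a $(\widehat{\bT}\cup\bN)$-link joins $A'$ to the original $\bM$, and by \eqref{eq_anc} it lies in $\HH_{\widehat{\bT}}$. Joining the two pieces shows that $A\sim_{\bT}R$ already held in $\G$.
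\end{proof}

MAR can thus be verified without relying on conditioning on $R$ to create any dependence. Unlike Theorem \ref{thm_main}, this result is complete only relative to the test results, and it does not characterize when MAR can be refuted.

\section{Examples}\label{sec_ex}

The following DAGs exercise each branch of Algorithm \ref{alg}. In the first four, only $Y$ is incomplete.

\begin{enumerate}
\item Let $A\to Y\to A'$ and $A\to R$. For instance, age affects blood pressure and whether it is measured, and blood pressure affects a later outcome. Here $\bB=\{A\}$, and $\{A,A'\}$ is a separated pair, so the answer is \textsc{mar}. The conditions of Theorem \ref{thm_comp} hold as well.
\item Replace $A\to R$ by $Y\to R$. The separated pair remains, but now $\bB=\{A,A'\}$. The answer is \textsc{mnar}, although the screen contains no tests.
\item Delete $A'$ from the first example. There is no witness and no activator, so the answer is \textsc{undecided}. The missing blood pressures can have any law.
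\item Let $A\to Z$ and $Y\leftarrow L_1\to Z\leftarrow L_2\to R$, with $L_1,L_2$ latent. Then $\bB=\{A,Z\}$, and $Y$ has no witness in $\bV$. However, $Z$ is an activator through the test of $A$ against $Y$. The answer is \textsc{mnar}.
\item Let all $q\geq2$ indicators share a latent parent, such as a rushed clinic visit. Every indicator has a companion, so the screen decides MAR whatever the graph among the observables may be.
\end{enumerate}

\section{Conclusion}\label{sec_conc}

With one childless indicator per incomplete variable and faithful tests, Algorithm \ref{alg} decides MAR whenever the observed distribution does. Latent confounding and selection bias need no further restriction. A true MAR assumption can be verified exactly when every incomplete variable has a witness, and a variable without one has missing values of entirely unknown law.

The results have several limits. They do not cover monotone dropout or one indicator shared by several variables. The indistinguishable models are faithful in the sense of Assumption \ref{a2}, so a stronger assumption combined with reweighted tests might decide more cases. Our consistency statement is pointwise, and a weak dependence that goes undetected in a finite sample can produce a false witness. We report no experiments. Finally, a complete procedure for no self-censoring with several incomplete variables remains open.

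\appendix
\section{Appendix}

\subsection{Faithfulness of the Tests}\label{app_generic}

\begin{proposition}
Fix a DAG with childless indicators, in the setting of Section \ref{sec_prelim} or Section \ref{sec_comp}. Give each vertex a finite state space with at least two states. Then Assumption \ref{a2} holds for Lebesgue-almost all conditional probability tables.
\end{proposition}

\begin{proof}
Fix a test with $A\sim_{\bT}A'$. Independence in this test is a system of polynomial equations in the tables. Since there are finitely many tests, it suffices to find one choice of tables that violates this system.

Some member of $\widehat{A}$ is d-connected to some member of $\widehat{A'}$ given the conditioning set of the test. Meek \cite{Meek95} proved that almost all tables are faithful in the ordinary sense. We can therefore choose positive tables under which these two vertices are dependent at some value of the conditioning set. Exchange the labels $0$ and $1$ where needed, so that the conditioning indicators and selection variables equal one at this value. Finally, make any other members of $\widehat{A}$ and $\widehat{A'}$ identically one. They are childless, so this affects no other vertex. The test now finds dependence.
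\end{proof}

\subsection{The Number of Tests}\label{app_lower}

\begin{proposition}
For $p\geq3$, any deterministic algorithm that uses only a CI oracle and satisfies Theorem \ref{thm_main}(a) needs at least $2^{p-3}$ tests in the worst case, even when $q=1$.
\end{proposition}

\begin{proof}
Let $R$ be isolated, and let $\bO=\{Y,A,A'\}\cup\bm{Z}$ with $|\bm{Z}|=p-3$. In a complete DAG on $\bO$, the variable $Y$ has no witness, so the answer \textsc{mar} is wrong. For $\bC\subseteq\bm{Z}$, take the complete DAG with order $\bC,Y,A,A',\bm{Z}\setminus\bC$ and remove the edge $A\to A'$. Now $\{A,A'\}$ is a separated pair, and the correct answer is \textsc{mar} by Corollary \ref{cor}(a). This DAG differs from a complete one only in the test $(A,A',\bC\cup\{Y,R,A,A'\})$. On a complete DAG, the algorithm must therefore run this test for every $\bC$.
\end{proof}

\end{document}
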